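# Robust Losses for Unpruned Decision Trees under Uniform Label Noise: A Threshold at Five Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust losses protect a decision tree from label noise by making it stop growing on its own. We determine how the sample size needed for this depends on the noise. We consider $K$ classes, uniform features on a cube of fixed dimension, deterministic clean labels, and uniform label noise that leaves the true class a margin $\gamma\to0$. Trees use axis-parallel midpoint splits and stop only when no split reduces the loss. Let $\kappa_K=2\max\{1,\beta_K\}$, where $\beta_K$ is the survival exponent of a Brownian particle pursued by $K-1$ others. First, for $K\ge5$ and $s<\kappa_K$, no class-symmetric concave impurity that vanishes exactly at pure nodes learns any target from $\gamma^{-s}$ examples, however it is tuned. Second, for every $K$ and $s>\kappa_K$, a mixture of the absolute and squared losses learns almost every decision-tree target from $\gamma^{-s}$ examples. The exponent $\kappa_K$ equals the information-theoretic value $2$ exactly when $K\le4$, and it grows like $\frac12\ln K$. Third, for $K\ge5$, forward-corrected cross entropy is inconsistent at every fixed positive noise rate below chance level.

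## Introduction

There are two ways to keep a decision tree from fitting mislabeled examples. One is to restrict its size, for instance by pruning. The other is to choose a loss under which fitting them brings no gain. Wilton and Ye (2024) developed the second approach. They showed that under a *conservative loss*, a node stops exactly when no split changes its majority class. They also proposed the negative exponential (NE) loss, which tunes this early stopping to the noise rate.

Their work raises the question of whether a well-chosen loss can do the job of pruning. Calculations at a single node suggest that it can. If the noise leaves the true class a margin $\gamma$, then about $\gamma^{-2}$ examples suffice to find the right split and the right majority, and no learner can use fewer. Stopping is more demanding, because it requires *all* splits of a node to be useless, including those that cut off a few examples.

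We answer the question for uniform features in fixed dimension, deterministic clean labels and uniform label noise. The answer depends on the number of classes through the exponent $\kappa_K$.

- **A lower bound for all symmetric impurities.** Let $K\ge5$ and $s<\kappa_K$. With $n\le\gamma^{-s}$ examples, every fully grown tree has $\Omega(n)$ leaves and clean error bounded away from zero, with probability tending to one. This holds for every target, and simultaneously for all class-symmetric concave impurities that vanish exactly at pure nodes (Theorem 1).
- **A loss that attains the exponent.** As $\gamma\to0$, the greedy tree for a mixture of the mean absolute error (MAE) and mean squared error (MSE) learns almost every decision-tree target from $\gamma^{-s}$ examples, for any $s>\kappa_K$. For $K\le4$, the optimal condition $n\gamma^2\to\infty$ suffices (Theorem 3).
- **A failure at fixed noise.** For $K\ge5$, fully grown trees for forward-corrected cross entropy are inconsistent at every fixed $\gamma\in(0,1)$, although this loss uses the true noise matrix (Theorem 2).

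In this setting, loss design is therefore statistically optimal with up to four classes. With five or more it loses a polynomial factor, whose degree is unbounded in $K$.

After related work and notation, we present the lower bounds and then the matching loss. The appendices contain the proofs.

## Related Work

The closest work is that of Wilton and Ye (2024). Their Theorem 4 shows that $O(\gamma^{-2})$ examples preserve the majority at a fixed node, and their Theorem 5 characterizes stopping under conservative losses. Our Lemma 1 extends the necessity part of that characterization to all symmetric impurities. For two classes, Ghosh, Manwani, and Sastry (2017) proved that several splitting criteria tolerate symmetric noise when every node holds many examples, with per-node bounds of order $\gamma^{-2}$. Neither paper shows that the nodes of the grown tree remain large. Blanc et al. (2022) treat small amounts of adversarial noise for trees grown to a prescribed size. Xu, Cai, and Tan (2026) analyze regression trees stopped by a positive threshold on the gain.

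Forward correction is due to Patrini et al. (2017). Sztukiewicz, Good, and Dubrawski (2024) argue that it leaves the tree unchanged. Their argument lets corrected predictions leave the probability simplex. We keep predictions in the simplex, and the corrected loss then does stop at some impure nodes. Our mixed loss is not a new idea in itself. Ma et al. (2020) combine MAE with other losses, and the optimal leaf prediction for our mixture is a sparsemax (Martins and Astudillo 2016).

The Brownian pursuit problem was introduced by Bramson and Griffeath (1991). The location of our threshold rests on the theorem of Ratzkin and Treibergs (2009) that four pursuers have finite expected capture time. Our first and second moment arguments are modeled on the study of Brownian cone points (Evans 1985). The added difficulty is that a tree chooses its cells adaptively, and moving one face of a cell changes the examples seen from every other face.

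## Preliminaries

**Uniform Label Noise.** Fix $K\ge2$ and $d\ge1$. The input $X$ has the uniform distribution $\mu$ on $[0,1]^d$, and the *target* is a measurable map $f:[0,1]^d\to\{1,\dots,K\}$. We observe $n$ independent copies of $(X,Y)$, where

$$Y=f(X)\ \text{ if }\xi=1,\qquad Y=Z\ \text{ if }\xi=0.$$

Here $\xi$ is Bernoulli with mean $\gamma$, $Z$ is a uniform class, and $X,\xi,Z$ are independent. This is uniform noise of rate $(1-\gamma)(K-1)/K$. Each wrong label has probability $q_-=(1-\gamma)/K$, and the true label has probability $q_+=q_-+\gamma$. The margin $\gamma=\gamma_n$ may depend on $n$. The *clean error* of a classifier $\hat f$ is $\mu(\hat f\ne f)$.

If $\gamma_n\to0$ and $n\gamma_n^2$ stays bounded, no algorithm learns both $f$ and a cyclic relabeling of $f$. Indeed, the two sample distributions have bounded Kullback–Leibler divergence $n\gamma\log(q_+/q_-)$.

**Fully Grown Trees.** Let $\Delta$ be the probability simplex, with vertices $e_1,\dots,e_K$. An *impurity* is a concave function $I:\Delta\to[0,\infty)$ that is invariant under permutations of the classes and vanishes exactly at the vertices. The Gini, entropy, misclassification and generalized cross entropy impurities qualify, as does the NE impurity for every $\lambda>0$.

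We extend $I$ homogeneously to nonnegative vectors. For a set $S$ of examples with class counts $N(S)=(N_b(S))_b$, we write $I(S)=I(N(S))$.

A split divides a node $S$ into nonempty parts $S_-,S_+$ along one feature, with the threshold midway between adjacent values in $S$. Its *gain* is $I(S)-I(S_-)-I(S_+)\ge0$. For a loss $\ell$, gains are defined in the same way, with $\min_{w\in\Delta}\sum_bN_b(S)\ell(w,b)$ in place of $I(S)$. Leaves predict their majority class.

A tree is *fully grown* if no leaf has a split of positive gain. The *greedy tree* takes a split of largest gain at each node for as long as that gain is positive, breaking ties arbitrarily.

**Brownian Pursuit.** Let $B_1,\dots,B_K$ be independent standard Brownian motions, and put $G=(B_1-B_b)_{b=2}^K/\sqrt2$. Inequalities involving vectors are read coordinatewise. There is an exponent $\beta_K$ such that

$$\mathbb P\big(G(u)>-1\text{ for all }u\le\tau\big)\asymp\tau^{-\beta_K},\qquad\tau\ge1. \tag{1}$$

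It is a strictly increasing function of the first Dirichlet eigenvalue of the spherical section of the cone $\{x:x_1>x_b\text{ for all }b>1\}$ (DeBlassie 1987). It is nondecreasing in $K$. We set $\kappa_K=2\max\{1,\beta_K\}$.

| $K$ | $\beta_K$ | $\kappa_K$ | Source for $\beta_K$ |
|---|---|---|---|
| $2,\ 3$ | $1/2,\ 3/4$ | $2$ | classical |
| $4$ | $<1$, numerically $0.913$ | $2$ | below; ben-Avraham et al. (2003) |
| $\ge5$ | $>1$ | $>2$ | Ratzkin and Treibergs (2009) |
| $\to\infty$ | $\sim\frac14\ln K$ | $\sim\frac12\ln K$ | Li and Shao (2002) |

To see that $\beta_4<1$, project the cone onto the three-dimensional space $\sum_bx_b=0$. The projection strictly contains a circular cone of half-angle $\arccos(1/\sqrt3)$. That cone has exponent $1$, since the harmonic quadratic $2z^2-x^2-y^2$ is positive inside it and zero on its boundary.

## Limits of Early Stopping

We begin with a ballot condition that leaves must satisfy.

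**Definition 1.** Let $r\ge1$. A nonempty set of examples is *$r$-stable for class $a$* if, when it is sorted by any feature, every initial segment and every final segment has $N_a\ge rN_b$ for all $b\ne a$.

The forward-corrected cross entropy is $\ell_{\rm F}(w,y)=-\log(\gamma w_y+q_-)$ for $w\in\Delta$.

**Lemma 1.**

(a) *In a tree that is fully grown for an impurity, every leaf is $1$-stable for some class.*

(b) *In a tree that is fully grown for $\ell_{\rm F}$ with $0<\gamma<1$, every leaf is $(q_+/q_-)$-stable for some class.*

By part (a), no impurity stops at a node that a conservative loss would split. One probability estimate therefore covers all impurities.

**Theorem 1.** *Let $K\ge5$ and $0<s<\kappa_K$. There is $c=c(K,d,s)>0$ such that the following holds for every target $f$ and every sequence $0\le\gamma_n\le n^{-1/s}$. With probability tending to one, every tree that is fully grown for some impurity has at least $cn$ leaves and clean error at least $c$.*

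The impurity and the splits may depend on the data, on $\gamma$, and even on $f$. Thus neither tuning the NE parameter nor replacing greedy search by lookahead avoids the bound. The case $\gamma_n=0$ shows that with five or more classes, conservative losses grow trees of linear size on purely random labels.

The intuition for the exponent is as follows. Read the labels inward from one face of a cell. The margin becomes visible only after about $\gamma^{-2}$ labels, so by (1) one class stays ahead throughout with probability about $\gamma^{2\beta_K}$. A face has at most $n$ possible positions. A large leaf therefore needs $n\gtrsim\gamma^{-2\beta_K}$, which is more than $\gamma^{-2}$ exactly when $K\ge5$.

Under forward correction, the relevant differences $N_a-(q_+/q_-)N_b$ have no drift at all. The obstruction then persists at every sample size.

**Theorem 2.** *Let $K\ge5$ and fix $\gamma\in(0,1)$. There is $c=c(K,d,\gamma)>0$ such that, for every target $f$, with probability tending to one, every tree that is fully grown for $\ell_{\rm F}$ has at least $cn$ leaves and clean error at least $c$.*

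## Mixed Losses

Conservative losses stop most readily, but they can also stop before the target is learned. A small amount of squared loss addresses this without changing the exponent.

**Definition 2.** For $\theta\in[0,1]$ and $w\in\Delta$, the *mixed loss* is

$$\ell_\theta(w,y)=\frac{1-\theta}2\|w-e_y\|_1+\frac\theta2\|w-e_y\|_2^2=1-w_y-\frac\theta2\big(1-\|w\|_2^2\big).$$

Its minimum risk $I_\theta$ is an impurity. It equals the misclassification impurity at $\theta=0$ and half the Gini impurity at $\theta=1$.

To separate the effect of noise from the limitations of greedy search, we consider targets that the greedy algorithm would learn from unlimited clean data. A *population greedy tree* is grown with the class volumes $V(Q)=(\mu(Q\cap\{f=b\}))_b$ of each box $Q$ in place of class counts.

**Definition 3.** A target is *$t$-learnable* if every population greedy tree for $I_t$ is finite and $f$ is almost everywhere constant on each of its leaves.

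**Lemma 2.** *Every decision stump is $0$-learnable. Moreover, fix the topology, split features and leaf labels of any finite decision tree. For Lebesgue-almost every choice of its thresholds, the resulting target is $t$-learnable for all $t<1$ sufficiently close to $1$.*

This is the sense of "almost every decision-tree target" in this paper.

**Theorem 3.** *Let $K\ge2$, let $t\in[0,1)$, and let $f$ be $t$-learnable. Suppose that $\gamma_n\to0$, that $\theta_n/\gamma_n\to t$, and that either*

(a) *$K\le4$ and $n\gamma_n^2\to\infty$, or*

(b) *$K\ge5$ and $n\gamma_n^s\to\infty$ for some $s>\kappa_K$.*

*Then the clean error of the greedy tree for $\ell_{\theta_n}$ tends to zero in probability.*

Theorems 1 and 3, together with the information bound, identify $\kappa_K$ as the optimal exponent for every $K$. The choice $\theta_n=0$ shows that conservative losses attain it on every $0$-learnable target, with no knowledge of $\gamma$.

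The extra cost for $K\ge5$ is due entirely to stopping. Steps 1 and 2 of the proof of Theorem 3 need only $n\gamma_n^2\to\infty$, and they show that some pruning of the same greedy tree then has vanishing error, for every $K$.

As with the NE loss, the parameter can be selected on noisy validation data.

**Corollary 1.** *Let $f$ be $t$-learnable for some $t<1$. Suppose that $\gamma_n\to0$ and $n\gamma_n^s\to\infty$ for some $s>\kappa_K$. Grow a greedy tree for each $\theta\in\{0,1/n,\dots,1\}$, and keep the most accurate one on $n$ further noisy examples. Its clean error tends to zero in probability.*

## Conclusions

For uniform features, deterministic targets and uniform label noise, we found the sample exponent of trees that rely on a class-symmetric impurity alone to stop. It is information-theoretically optimal for at most four classes. The excess at five classes is small: the simulations of Bramson and Griffeath (1991) suggest $\kappa_5\approx2.06$. It grows without bound in $K$.

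For $K\ge5$ we have not determined what happens at $n=\gamma^{-\kappa_K+o(1)}$. Our results also do not cover class-asymmetric losses, growing dimension or forests.

## A. Proof of Lemma 1

A leaf with one example is stable. Let $S$ be a larger leaf, and let $a$ be the label of an example that some split cuts off alone. It suffices to verify the required inequalities on both sides of every split.

**(a)** Discard the classes absent from $S$. Then $N(S)$ is interior to the domain of the concave homogeneous function $I$. Hence there is a vector $w$ with $I(S)=w\cdot N(S)$ and $I(v)\le w\cdot v$ for all $v\ge0$.

Every split has zero gain, so $I(v)=w\cdot v$ whenever $v$ is the count vector of one side. The side with a single example gives $w_a=0$. For $b\ne a$ it follows that $w_b\ge I(e_a+e_b)>0$.

Let $v$ be the count vector of any side, and obtain $v'$ by exchanging its entries $a$ and $b$. Then $w\cdot v=I(v)=I(v')\le w\cdot v'$. This says $w_b(v_a-v_b)\ge0$.

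**(b)** Every split has zero gain, so a prediction that is optimal for $S$ is optimal for both sides of every split. For a single example labeled $a$, the only optimal prediction is $e_a$. Thus $e_a$ is optimal for every side. Moving probability from $a$ to $b$ changes the total loss at rate $\gamma(N_a/q_+-N_b/q_-)$, which must be nonnegative. ∎

## B. Proof of Theorems 1 and 2

Write $\beta=\beta_K>1$. For Theorem 1, take $r=1$ and assume, by increasing $s$ if necessary, that $2\le s<2\beta$. For Theorem 2, take $r=q_+/q_-$ and $s=2$. Constants may depend on $K,d,r,s$.

Put $q=r/(r+K-1)$. Let $\nu_a$ give probability $q$ to class $a$ and $q/r$ to each other class. Define

$$D(y)=\big(\mathbf 1\{y=a\}-r\,\mathbf 1\{y=b\}\big)_{b\ne a}.$$

Stability for $a$ means that $D$ has a nonnegative sum over every initial and final segment. Under $\nu_a$, the coordinates of $D$ have mean zero, variance $\sigma^2=q(1+r)$, and pairwise correlation $1/(1+r)\le1/2$.

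Lemmas 3–5 show that large stable leaves are rare. Lemmas 6 and 7 convert mistakes on the sample into clean error. We use Slepian's inequality in the following form: for a centered Gaussian process with fixed variances, increasing the covariances cannot decrease the probability of staying above given levels.

**Lemma 3.** *For each $\delta>0$ there are $\varepsilon,C>0$ with the following property. If $G'$ is a Brownian motion in $\mathbb R^{K-1}$ with unit variances and pairwise correlations at most $1/2$, then for all $\tau\ge1$,*

$$\mathbb P\big(G'(u)\ge-\varepsilon\sqrt u\text{ for all }u\in[1,\tau]\big)\le C\tau^{-\beta+\delta}.$$

*Proof.* By Slepian's inequality we may take $G'=G$. Call the probability $P_\tau(\varepsilon)$, allowing any real $\varepsilon$, and assume $\tau\ge2$. Conditioning on $G(1)$ and rescaling (1) gives

$$P_\tau(0)\le C\tau^{-\beta}\,\mathbb E(1+\|G(1)\|_\infty)^{2\beta}\le C'\tau^{-\beta}.$$

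All covariances of $G$ are nonnegative. Slepian's inequality on dyadic time intervals therefore gives $P_\tau(-1)\ge P_2(-1)^{\lceil\log_2\tau\rceil}\ge\tau^{-C''}$.

The defining inequalities describe a convex set of pairs (path, $\varepsilon$). By Prékopa's theorem on marginals of log-concave functions, $P_\tau$ is log-concave in $\varepsilon$. Hence

$$P_\tau(\varepsilon)\le P_\tau(0)^{1+\varepsilon}P_\tau(-1)^{-\varepsilon}\le C'\tau^{-\beta+C''\varepsilon}.$$

Take $\varepsilon=\delta/C''$. ∎

**Lemma 4.** *There are $\alpha>1$ and $C$ with the following property. Give $m$ examples $d$ independent uniformly random orders. Independently, give them i.i.d. labels with law $(1-g)\nu_a+g\delta_a$, where $0\le g\le m^{-1/s}$. Then they are $r$-stable for $a$ with probability at most $Cm^{-2d\alpha}$.*

*Proof.* Choose a small $\delta>0$ such that $\alpha=(2/s-3\delta)(\beta-\delta)>1$, and take $\varepsilon$ from Lemma 3. We may assume that $m$ is large. Set

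$$T=\lfloor m^{2/s-2\delta}\rfloor,\qquad k_0=\lceil m^\delta\rceil,\qquad\lambda=(\log m)^2.$$

Call a probability *negligible* if it decays faster than every power of $m$.

Generate the labels by drawing $Z_i\sim\nu_a$ and replacing each by $a$ with probability $g$. Form $2d$ lists, consisting of the first $T$ examples in each order and in its reverse. The two lists of one order are disjoint. Call an example *shared* if it occurs in more than one list.

Among the first $k$ entries of a list, the number of shared examples is at most a sum of $d-1$ hypergeometric variables, each of mean $2kT/m\le2km^{-2\delta}$. The number of replaced labels is binomial with mean $gk\le m^{-\delta}\sqrt k$. Apply Chernoff's bound to these counts, and Hoeffding's inequality conditionally on the orders. Outside an event of negligible probability, the first $k$ entries of every list satisfy the following, for all $k\le T$:

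- at most $h_k=4dkm^{-2\delta}+d\lambda$ are shared;
- at most $2m^{-\delta}\sqrt k+\lambda$ are replaced;
- the sum of $D(Z_i)$ over the shared ones has sup norm at most $\sqrt{\lambda h_k}$.

Uniformly in $k\ge k_0$, the first bound is $o(k)$ and the other two are $o(\sqrt k)$.

For each list, let $W_l$ be the sum of $D(Z_i)$ over its first $l$ unshared examples, extended by independent steps if these run out. Conditionally on the orders, these are $2d$ independent random walks with a fixed step distribution. Outside the negligible event, for $k_0\le l\le T/2$, the $l$th unshared example has position between $l$ and $2l$. Stability then forces each walk to satisfy

$$W_l\ge-\tfrac12\varepsilon\sigma\sqrt l\qquad(k_0\le l\le T/2). \tag{2}$$

By strong approximation (Zaitsev 1998), a walk with bounded centered i.i.d. steps can be coupled with a Brownian motion $\sigma G'$ of the same covariance so that

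$$\mathbb P\Big(\max_{l\le m}\|W_l-\sigma G'(l)\|_\infty>C\log m+x\Big)\le Ce^{-cx}.$$

The oscillation of $G'$ on every unit interval in $[0,m]$ is at most $\lambda$, except with negligible probability. Since $\lambda=o(\sqrt{k_0})$, inequality (2) implies $G'(u)\ge-\varepsilon\sqrt u$ on $[k_0,T/2]$, up to a negligible event.

By Lemma 3 and scaling, (2) has probability at most $C(T/k_0)^{-\beta+\delta}\le C'm^{-\alpha}$. Multiply over the $2d$ walks. ∎

A *shape* is a rooted ordered binary tree with a feature at each internal node and a positive size at each leaf, the sizes summing to $n$. A shape determines a tree on the sample. There are at most $(4d)^k\binom{n-1}{k}$ shapes with $k$ splits.

**Lemma 5.** *In the setting of either theorem, there is a constant $m_0$ such that, with probability tending to one, every tree has at most $n/2$ examples in $r$-stable leaves of size at least $m_0$.*

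*Proof.* **A fixed shape.** Condition on the partition of indices that the shape induces. Permuting the values of one feature among the examples of one leaf preserves both this partition and the law of the inputs. Hence the orders within leaves are uniform, and independent across leaves and features.

Define $Y_i^a=a$ if $\xi_i=1$, and $Y_i^a=Z_i$ otherwise. Changing labels to $a$ preserves stability for $a$, so a leaf that is stable for $a$ remains so with the labels $Y_i^a$. These labels are independent of the inputs. They have the law required by Lemma 4, with $g=\gamma_n$ in Theorem 1 and $g=0$ in Theorem 2. Summing over the choice of class in each leaf, any $J$ specified leaves of size at least $m$ are all stable with probability at most

$$(Cm^{-2d\alpha})^J. \tag{3}$$

**Reducing the shape.** We claim that any $J$ marked leaves of a tree, viewed as sets of examples, are leaves of a tree with at most $2dJ$ splits. Build the new tree from the root.

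If the current node contains several marked sets, take the original split at their lowest common ancestor. Lower its threshold until the last example on its left belongs to a marked set. Charge the split to the corresponding face of that set's bounding box. If the node contains just one marked set, cut off the examples beyond each face of its bounding box in turn, charging that face whenever a cut is needed.

A face is charged only when the node containing its set has examples beyond it, and afterwards there are none. So each of the $2dJ$ faces is charged at most once. The bounding box of an original leaf contains no other examples, which proves the claim.

**The union bound.** For $J\le n$ we have $\sum_{k\le2dJ}\binom{n-1}k\le(n/J)^{2dJ}e^J$. Thus there are at most $(Cn/J)^{2dJ}$ shapes with at most $2dJ$ splits and $J$ marked leaves.

Let $\zeta=(\alpha-1)/2$, and let $m\le n$ be a power of two. Suppose the stable leaves with sizes in $[m,2m)$ contain more than $nm^{-\zeta}$ examples. Then there are at least $J=\lceil n/(2m^{1+\zeta})\rceil$ of them. By (3), the probability that this happens in some tree is at most

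$$(Cm^{1+\zeta})^{2dJ}(Cm^{-2d\alpha})^J\le(C_1m^{-2d\zeta})^J.$$

Choose a power of two $m_0$ with $C_1m_0^{-2d\zeta}\le1/2$ and $\sum_{i\ge0}(2^im_0)^{-\zeta}\le1/2$. For each fixed $m\ge m_0$, the bound tends to zero with $n$. It is also at most $C_1m^{-2d\zeta}$, which is summable over powers of two. Dominated convergence completes the proof. ∎

**Lemma 6.** *For each $\phi\in(0,1)$ there is $v=v(\phi,d)>0$ such that, with probability at least $1-2^{-n}$, in every tree any collection of leaves containing at least $\phi n$ examples has volume at least $v$.*

*Proof.* By refining the tree, we may assume that every leaf contains one example. There are at most $(4d)^n$ such shapes. Fix one.

Move every threshold down to the largest value on its left, and let $V_1,\dots,V_n$ be the resulting leaf volumes. Each side length of an original cell is the average of its lengths when all thresholds are moved down and when all are moved up. The original volumes are therefore at least $2^{-d}V_i$.

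Reveal the lowered thresholds from the root downward, together with the examples that define them and the allocation of examples to children. In each current cell and each feature, at most one example is pinned at the upper endpoint. All other coordinates are conditionally independent and uniform on the sides of the cell.

Consider a split of $m=k+l$ examples that sends $k$ to the left. The left fraction $U$ of the volume has conditional law $\mathrm{Beta}(k,l)$ if an example is pinned in the split feature, and $\mathrm{Beta}(k,l+1)$ otherwise. Put

$$F=(Um/k)^k\big((1-U)m/l\big)^l.$$

In both cases the conditional expectation of $F^{-1/2}$ is

$$\Big(\frac km\Big)^{k/2}\Big(\frac lm\Big)^{l/2}\frac{\mathrm B(k/2,l/2)}{\mathrm B(k,l)}\le C_0.$$

Here $C_0$ is an absolute constant, by Stirling's estimate $\mathrm B(x,y)\asymp x^xy^y(x+y)^{-x-y}\sqrt{1/x+1/y}$ for $x,y\ge1/2$.

The product of $F$ over all splits equals $\prod_inV_i$. Hence $\mathbb E\prod_i(nV_i)^{-1/2}\le C_0^n$. By Markov's inequality and a union bound, with probability at least $1-2^{-n}$ all shapes satisfy

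$$\prod_inV_i\ge(8dC_0)^{-2n}.$$

Suppose at least $\phi n$ of the $V_i$ have total $x\le\phi$. By the AM–GM inequality, their factors contribute at most $(x/\phi)^{\phi n}$ to the product. The other factors contribute at most $\exp(\sum_inV_i)=e^n$. Thus $x\ge\phi\,(e(8dC_0)^2)^{-1/\phi}$. ∎

The last lemma is a form of an estimate of Solyanik (1993). We include the short proof.

**Lemma 7.** *For measurable $A\subseteq[0,1]^d$ and $\rho\in(0,1)$, there is $A'\subseteq A$ with $\mu(A\setminus A')\le2d\rho$ such that $\mu(A\cap Q)\ge\rho^d\mu(Q)$ for every box $Q\subseteq[0,1]^d$ that meets $A'$.*

*Proof.* In one dimension, consider the relatively open intervals in which a given set has density less than $\rho$. Any compact subset of their union is covered by finitely many of them with overlap at most two. So the set meets their union in measure at most $2\rho$.

Put $A_0=A$. Let $A_j$ consist of the points of $A_{j-1}$ such that $A_{j-1}$ has density at least $\rho$ in every segment of the cube through that point in direction $j$. Then $\mu(A_{j-1}\setminus A_j)\le2\rho$. Take $A'=A_d$, and integrate over the sides of $Q$ in the order $d,\dots,1$. ∎

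*Proof of Theorems 1 and 2.* All statements below hold simultaneously for all trees in question, with probability tending to one. By Lemmas 1 and 5, at least $n/2$ examples lie in leaves of size less than $m_0$. The number of leaves is therefore $L\ge n/(2m_0)$.

Consider a leaf $S$ that is stable for $a$. Its first example in any order has label $a$, and the remaining examples form a final segment. Hence $N_a-rN_b\ge1$ for all $b\ne a$. The leaf predicts $a$, and summing over $b$ gives $N_a\ge q|S|+1-q$.

The tree $\hat f$ thus agrees with at least $qn+(1-q)L$ training labels. The target agrees with $q_+n+o(n)=qn+o(n)$ of them. It follows that $\hat f(X_i)\ne f(X_i)$ for at least $2\phi n$ indices, where $\phi=(1-q)/(8m_0)$.

Apply Lemma 7 to each set $\{f=a\}$ with $\rho=\phi/(4dK)$. The removed parts have total measure at most $\phi/2$, so they contain at most $\phi n$ examples. At least $\phi n$ misclassified examples remain. Every leaf containing one of them is wrong on a fraction at least $\rho^d$ of its volume. By Lemma 6, the clean error is at least $\rho^dv(\phi,d)$. ∎

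## C. Proof of Lemma 2

For a nonconstant stump, its own split is the only one that reduces the impurity to zero. This proves the first claim.

For $v\in\mathbb R^K$ and $m\ge0$, define the convex function

$$\Phi_t(v,m)=\max_{w\in\Delta}\Big[w\cdot v+\frac{tm}2\big(1-\|w\|_2^2\big)\Big].$$

For $v\ge0$ with total mass $m$ we have $I_t(v)=m-\Phi_t(v,m)$. A gain is therefore the sum of $\Phi_t$ over the children minus its value at the parent.

The thresholds of the target generate a grid. Fix one of their finitely many orderings. Let $Q$ be a box with faces on the grid on which $f$ is not constant. It contains two adjacent grid cells with different labels, one of them $a$.

Consider the two parallel slabs of $Q$ that contain these cells. The difference between their cross-sectional areas of class $a$ is a nonzero polynomial in the grid widths of the other features. It is homogeneous in the widths of each feature, so it is nonzero for almost every choice of thresholds. For such a choice, the slabs have different class distributions, and $Q$ has a split of positive Gini gain. We may assume this for all of the finitely many such $Q$.

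Between consecutive grid values, the gain is a convex function of the threshold. If an interior point of such an interval is optimal, the gain is constant on the interval, and the terms of both children are affine there.

For $t=1$ we have $\Phi_1(v,m)=m/2+\|v\|_2^2/(2m)$. Along the interval, a child has $v=v_0+m\pi$, where $v_0$ is constant and $\pi$ is the class distribution of the slab. Its term is affine in $m$ only if $v_0=0$. Both children would then have distribution $\pi$, and the gain would be zero. So for $t=1$, the midpoint of every grid interval of $Q$ is strictly suboptimal.

By continuity, for $t$ near $1$ the best gain in each such $Q$ remains positive and all midpoints remain strictly suboptimal. By convexity, all optimal splits then lie on the grid. Every population greedy tree is therefore finite and has pure leaves. ∎

## D. Proof of Theorem 3

We omit the subscripts of $\gamma_n$ and $\theta_n$. Say that class $a$ *leads* a set $S$ if

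$$N_a(S)-N_b(S)>\theta|S|\qquad\text{for all }b\ne a.$$

We construct barriers that greedy splits cannot cross. A barrier at one face must remain valid when the other faces move.

Fix a small $\varepsilon>0$ with $8\varepsilon<1-t$, to be chosen in Lemma 8. A triple of closed boxes $Q^-\subset Q^0\subseteq Q^+\subseteq[0,1]^d$ with rational corners is *admissible* if

- $Q^-$ lies in the interior of $Q^0$;
- $f$ equals some class $a$ almost everywhere on $Q^0$;
- $\mu(Q^-)\ge(1-\varepsilon)\mu(Q^+)$.

Given a feature $j$, let $R^\pm$ be the projections of $Q^\pm$ onto the other features. A *cross-section* is a box $R$ with $R^-\subseteq R\subseteq R^+$.

A *lower barrier* in feature $j$ is a sample point $x$ with two properties. First, $x_j$ lies between the lower ends of the $j$th sides of $Q^0$ and $Q^-$, and the other coordinates of $x$ lie in $R^-$. Second, $a$ leads the sample in $[x_j,z]\times R$ for every cross-section $R$ and every $z\ge x_j$ in the $j$th side of $Q^0$. Upper barriers are defined by reflection.

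**Lemma 8.** *Under the hypotheses of Theorem 3, if $\varepsilon$ is small enough, each admissible triple has all $2d$ barriers with probability tending to one.*

*Proof.* It suffices to treat one lower barrier. Choose $\beta'\in(\beta_K,1)$ if $K\le4$, and $\beta'=s/2$ if $K\ge5$. With $\omega=\max\{1,\beta'\}$, we have $n\gamma^{2\omega}\to\infty$.

**Step 1: a random walk indexed by cross-sections.** Take the examples whose $j$th coordinate exceeds the lower end of $Q^0$ and whose other coordinates $u_i$ lie in $R^+$. Sort them by feature $j$. Their marks $(u_i,\xi_i,Z_i)$ are i.i.d., and we extend them to an infinite i.i.d. sequence. Note that $\mathbb P(u_i\notin R^-)\le\varepsilon$.

Use the map $D$ of Appendix B with $r=1$, and write $\mathbf 1$ for the all-ones vector. If $\xi_i=0$, put $D_i=D(Z_i)$. If $\xi_i=1$, put $D_i=\mathbf 1$ when $u_i\in R^-$ and $D_i=-\mathbf 1$ otherwise. Define

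$$M_k(R)=\sum_{i\le k,\ u_i\in R}(D_i-\theta\mathbf 1).$$

Almost surely, $D_i\le D(Y_i)$ for all examples whose $j$th coordinate lies in the $j$th side of $Q^0$. It is therefore enough to find a sufficiently early index $i$ with $u_{i+1}\in R^-$ and $M_{i+l}(R)>M_i(R)$ for all $l\ge1$ and all $R$.

For large $n$, each step has mean at least $(1-2\varepsilon)\gamma-\theta\ge c\gamma$, where $c=(1-t)/2$. Write

$$M_k(R)-\mathbb EM_k(R)=W_k+E_k(R),\qquad W_k=\sum_{i\le k}D(Z_i).$$

Here $E_k(R)$ is a centered sum of bounded i.i.d. terms that, before centering, vanish unless $\xi_i=1$ or $u_i\notin R^-$. They depend on $R$ only through the indicator of a box.

For a VC class with envelope $F$, the supremum of a centered sum of $k$ terms has second moment at most $Ck\,\mathbb EF^2$ (van der Vaart and Wellner 1996, Theorem 2.14.1). With Doob's inequality, this gives

$$\mathbb E\max_{l\le k}\sup_R\|E_l(R)\|_\infty^2\le C(\varepsilon+\gamma)k,\qquad\mathbb E\max_{l\le k}\|W_l\|_\infty^2\le Ck, \tag{4}$$

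where $C$ depends only on $K$ and $d$.

**Step 2: crossing one scale.** The rescaled walk $W$ converges to $\sigma G$ with $\sigma^2=2/K$. By Slepian's inequality and (1), for a sufficiently large integer $A$,

$$\mathbb P\Big(\sigma G>-\tfrac12\text{ on }[0,A-1],\ \ \sigma G(A-1)>2\sqrt A\Big)\ge c'A^{-\beta_K}\ge3A^{-\beta'}.$$

Fix such an $A$. By Donsker's theorem, there is $k_0\ge4$ such that for every $k\ge k_0$, with probability at least $2A^{-\beta'}$,

$$W_l>-\tfrac12\sqrt k\ \text{ for }l\le(A-1)k,\qquad W_{(A-1)k}>2\sqrt{Ak}.$$

By (4), the probability that $\sup_R\|E_l(R)\|_\infty>\frac12\sqrt k$ for some $l\le Ak$ is at most $4CA(\varepsilon+\gamma)$. Choose $\varepsilon$ so that this is at most $A^{-\beta'}$ for large $n$. The drift is positive, so with probability at least $A^{-\beta'}$, all cross-sections satisfy

$$M_l(R)>-\sqrt k\ \text{ for }l\le(A-1)k,\qquad M_{(A-1)k}(R)\ge\sqrt{Ak}. \tag{5}$$

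**Step 3: crossing many scales.** Put $k_h=k_0A^h$. Stage $0$ succeeds if the first $k_0$ marks have $u_i\in R^-$ and $Z_i=a$. This has probability at least $(2K)^{-k_0}$, and it gives $M_l(R)=(1-\theta)l\,\mathbf 1$ for $l\le k_0$. Stage $h\ge1$ succeeds if steps $k_{h-1}+1,\dots,k_h$ satisfy (5) with $k=k_{h-1}$. The stages are independent.

Fix $\Lambda\ge1$, and let $T$ be the smallest $k_h$ that is at least $\Lambda^2/\gamma^2$. For large $n$ we have $T\le A\Lambda^2/\gamma^2$ and $\theta\le1/2$. Call $i\ge0$ *good* if the marks after index $i$ pass all stages up to time $T$. For a good $i$ and every $R$,

$$M_{i+l}(R)>M_i(R)\ \ (1\le l\le T),\qquad M_{i+T}(R)-M_i(R)\ge\sqrt T. \tag{6}$$

Let $p_l$ be the probability of passing all stages that end by time $l$. The bounds on the stage probabilities give

$$p_l\le Cp_T\big(T/(l+1)\big)^{\beta'}\qquad(0\le l<T).$$

The indices $i$ and $i+l$ are both good with probability at most $p_lp_T$. Hence the number $\Gamma$ of good indices in $[0,T)$ satisfies

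$$\mathbb E\Gamma=Tp_T,\qquad\mathbb E\Gamma^2\le2Tp_T\sum_{l<T}p_l\le CT^{1+\omega}p_T^2.$$

By the Cauchy–Schwarz inequality, $\mathbb P(\Gamma>0)\ge c''T^{1-\omega}$.

Let $i^*$ be the first good index. Disjoint blocks of $2T$ marks are independent, and $n/T^\omega\to\infty$. So for every fixed $\chi>0$,

$$\mathbb P(i^*\ge\chi n)\le\exp\big(-c''\lfloor\chi n/(2T)\rfloor T^{1-\omega}\big)\to0.$$

The slab between the lower faces of $Q^0$ and $Q^-$ has positive volume. With probability tending to one, it therefore contains example $i^*+1$.

**Step 4: the drift takes over.** The time $i^*+T$ is a stopping time, so the later steps form an independent copy of the walk. By (6), the walk can fall back to $M_{i^*}(R)$ in some coordinate only if this copy satisfies

$$\|W_l+E_l(R)\|_\infty\ge\sqrt T+c\gamma l$$

for some $l$ and $R$. Apply (4) to the range $l\le\sqrt T/\gamma$ and to each subsequent dyadic range. The total probability is at most

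$$\frac C{\gamma\sqrt T}\sum_{h\ge0}2^{-h}\le\frac{2C}\Lambda.$$

Thus example $i^*+1$ is a barrier with probability at least $1-2C/\Lambda-o(1)$. Neither $C$ nor $\varepsilon$ depends on $\Lambda$, so we may let $\Lambda\to\infty$. ∎

*Proof of Theorem 3.*

**Step 1: convergence of gains.** For a box $B$ containing the examples $S$, put

$$m_n(B)=\frac{|S|}n,\qquad V_n(B)=\frac{N(S)-q_-|S|\,\mathbf 1}{\gamma n}.$$

Their expectations are $\mu(B)$ and $V(B)$. Boxes form a VC class, so

$$\sup_B\Big(|m_n(B)-\mu(B)|+\|V_n(B)-V(B)\|_\infty\Big)=O_{\mathbb P}\Big(\frac1{\gamma\sqrt n}\Big)=o_{\mathbb P}(1). \tag{7}$$

With $\Phi$ as in Appendix C,

$$\Phi_\theta(N(S),|S|)=q_-|S|+\gamma n\,\Phi_{\theta/\gamma}\big(V_n(B),m_n(B)\big).$$

The first term cancels in every gain. Hence the empirical gains for $I_\theta$, divided by $\gamma n$, converge uniformly to the population gains for $I_t$. The latter are continuous in the box and the threshold.

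There are countably many admissible triples. By Lemma 8 and the Borel–Cantelli lemma, every subsequence has a further subsequence along which, almost surely, the left side of (7) tends to zero and each admissible triple eventually has all its barriers. Fix such an outcome. It suffices to show that the error tends to zero along it. Suppose instead that the error exceeds some $\delta>0$ along a further subsequence.

**Step 2: the top of the tree.** Suppose that nodes $B_n$ of the greedy trees converge to a box $Q$ whose best population gain is positive. Then $B_n$ is split for large $n$. Pass to a subsequence on which the split feature is constant and the threshold converges. By Step 1, the limit is an optimal population split of $Q$.

Starting at the root and proceeding breadth first, this constructs a population greedy tree. The construction ends after finitely many steps because $f$ is $t$-learnable. Along the final subsequence, each leaf $Q$ of the population tree is a limit of nodes $B_n$, and $f$ is almost everywhere constant on $Q$.

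For each such $Q$, choose an admissible triple with $Q^0\subseteq B_n\subseteq Q^+$ for large $n$. Choose the triples so that the boxes $Q^-$ have total volume greater than $1-\delta$.

**Step 3: greedy splits respect barriers.** Fix one triple, with class $a$. Let $B'\subseteq Q^+$ be any box of volume at least $\mu(Q^-)/2$. Since $\mu(Q^+\setminus Q^-)\le2\varepsilon\mu(Q^-)$, we have $f=a$ on all but a fraction $4\varepsilon$ of $B'$. So $V_a(B')-V_b(B')\ge(1-8\varepsilon)\mu(B')$ for $b\ne a$. As $1-8\varepsilon>t$, equation (7) shows that for large $n$, class $a$ leads the sample in every such $B'$.

Define

$$\psi(S)=\Phi_\theta(N(S),|S|)-N_a(S)=\max_{w\in\Delta}\psi_w(S),$$

$$\psi_w(S)=(w-e_a)\cdot N(S)+\frac{\theta|S|}2\big(1-\|w\|_2^2\big).$$

Each $\psi_w$ is additive over disjoint sets, and $\psi\ge\psi_{e_a}=0$. The gain of a split is $\psi(S_-)+\psi(S_+)-\psi(S)$.

If $a$ leads $S'$ and $w\ne e_a$, then

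$$\psi_w(S')<-\theta|S'|(1-w_a)+\frac{\theta|S'|}2(1-w_a^2)\le0.$$

Consequently $\psi(S')=0$, and for any $S_0$ disjoint from $S'$,

$$\psi(S_0\cup S')>0\quad\Longrightarrow\quad\psi(S_0)>\psi(S_0\cup S'). \tag{8}$$

Let $H$ be the closed box bounded by the $2d$ barriers, so that $Q^-\subseteq H\subseteq Q^0$. Let $B$ be a node with $H\subseteq B\subseteq Q^+$, containing the examples $S$. Suppose that its greedy split uses feature $j$ and a threshold $z$ in the $j$th side of $H$.

By reflection, assume that the right child has at least half the volume of $B$. Then $a$ leads $S_+$, so $\psi(S_+)=0$. The gain is positive, so $\psi(S_-)>0$.

Let $x$ be the lower barrier in feature $j$. Write $S_-=S_0\cup S'$, where $S'$ consists of the examples with $j$th coordinate in $[x_j,z]$. By the barrier property, $a$ leads $S'$. By (8), $\psi(S_0)>\psi(S_-)$, and in particular $S_0$ is nonempty. The split that cuts off $S_0$ has gain at least

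$$\psi(S_0)-\psi(S)>\psi(S_-)-\psi(S).$$

This contradicts greediness.

Every split of such a node therefore leaves $H$ inside one child. Descending from $B_n$, we reach a leaf that contains $Q^-$ and is contained in $Q^+$. Class $a$ leads this leaf, so the tree is correct almost everywhere on $Q^-$. This holds for each of the chosen triples. The clean error is thus less than $\delta$ for large $n$, a contradiction. ∎

## E. Proof of Corollary 1

The candidate $\theta_n=\lfloor t\gamma_nn\rfloor/n$ satisfies $\theta_n/\gamma_n\to t$. By Theorem 3, its tree has vanishing clean error.

The noisy accuracy of any classifier $\hat f$ is $q_+-\gamma_n\,\mu(\hat f\ne f)$. By Hoeffding's inequality and a union bound over the $n+1$ candidates, the clean error of the selected tree exceeds the smallest one by

$$O_{\mathbb P}\big(\gamma_n^{-1}\sqrt{(\log n)/n}\big).$$

This tends to zero, because $\gamma_n\ge n^{-1/s}$ for large $n$ and $s>2$. ∎
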